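# Fair Clustering with Arbitrary Monotone Costs via Repeated Voting

Claude

*Autonomous unpublished manuscript*

## Abstract

A fair summary of a data set takes a prescribed number of representatives from each demographic group. For the $k$-centers objective, a matching yields a 3-approximation in $O(nk)$ time. For objectives that add up the costs of all points, the published constant-factor algorithms for many groups round linear programs. This paper gives one combinatorial algorithm for all such objectives. Each point may have its own non-decreasing cost function, and the quotas may be any matroid constraint. In polynomial time, the algorithm finds a fair set whose cost is at most $1+\epsilon$ times the optimum once its distances are divided by $2+\sqrt5<4.24$. This lowers the published factor for priority $k$-center with outliers from 9 to 4.24, and for ordered $k$-median from $5+\epsilon$ to 4.24, with both bounds holding under any matroid. For any number of disjoint groups, a randomized variant runs in $\tilde O(nk)$ time and gives factors 6.97 for fair $k$-median and 49.1 for fair $k$-means. All quotas are met exactly.

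## 1. Introduction

Quotas are a direct way to keep a data summary from under-representing a group. Kleindessner et al. (2019) studied them for the $k$-centers objective, and Jones et al. (2020) gave a 3-approximation in $O(nk)$ time. Their algorithm finds disjoint balls that cover the data after expansion, then matches the balls to the groups. The factor 3 is optimal unless P = NP (Chuzhoy et al., 2005; Thejaswi, 2026).

The $k$-centers objective, however, measures only the worst-served point. One may instead want a small average or squared distance, want to discard outliers, or want to give each point its own acceptable radius. A single matching does not handle these goals. They involve many radii at once, and the right radius in a region depends on how scarce its groups are elsewhere.

This paper finds the radii and the matching together. Poorly served points vote for nearby candidates, widening their search as they go. Each group's seats go to its most-voted candidates. The only decision left is who votes next, and we analyze two rules for it.

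**Arbitrary costs (Theorem 5.3).** Suppose each point $v$ has a non-decreasing cost function $h_v$, the fair sets are the bases of a matroid, and some fair set has finite cost. In deterministic time polynomial in the input size and $1/\epsilon$, we find a fair set $C$ with
$$\sum_v h_v\!\left(\frac{d(v,C)}{2+\sqrt5}\right)\le(1+\epsilon)\min_{O\text{ fair}}\sum_v h_v(d(v,O)).$$
The functions need not be convex, continuous, or related to one another. The factor $2+\sqrt5$ cannot be lowered below 3 unless P = NP, and we do not close this gap.

**Near-linear time (Theorem 6.3).** For any number of disjoint groups and any fixed $p\ge1$, we approximate the sum of $p$-th powers of distances within a constant, in randomized time $\tilde O(nk)$. The bound has no additional $\mathrm{poly}(k)$ term, so it holds for large summaries too. For $k$-median it is optimal up to logarithmic factors in the distance-query model, even without quotas (Mettu & Plaxton, 2004).

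## 2. The Problem

Let $S$ be a set of $n$ candidates, let $X$ be a set of $N$ clients, and let $d$ be a metric on $S\cup X$. In data summarization, $X=S$. We write $d(v,C)=\min_{c\in C}d(v,c)$, with $d(v,\emptyset)=\infty$. Balls contain candidates only:
$$B(v,r)=\{s\in S: d(v,s)\le r\}.$$

In the basic setting, $S$ is partitioned into groups $S_1,\dots,S_m$ with quotas $k_i\le|S_i|$ summing to $k\ge1$. A set $C$ is *fair* if $|C\cap S_i|=k_i$ for all $i$.

More generally, the fair sets may be the bases of a rank-$k$ matroid on $S$, given by an independence oracle. This includes placing both a lower and an upper bound on each group's share of the $k$ centers (El Halabi et al., 2020). Any independent set extends to a fair set, and extending it increases no distance.

Each client has a non-decreasing function $h_v:[0,\infty)\to[0,\infty]$. The values $h_v(d(v,s))$, rational or infinite, are part of the input. We assume that
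$$\mathrm{OPT}=\min_{O\text{ fair}}\sum_{v\in X}h_v(d(v,O))$$
is finite.

Taking $h_v(x)=x$ gives fair $k$-median, and $h_v(x)=x^2$ gives fair $k$-means. Taking $h_v$ to be 0 up to a radius $r$ and infinite beyond it gives the decision version of fair $k$-centers. This last case is the source of the lower bound of 3.

In near-linear time bounds, distance queries and arithmetic operations have unit cost, and $\tilde O$ hides powers of $\log n$.

## 3. Related Works

Fair $k$-median is a case of matroid median, for which Krishnaswamy et al. (2011) gave the first constant factor. Swamy (2016) obtained 8, and Krishnaswamy et al. (2018) obtained 7.081. Vakilian & Yalçıner (2022) treated $p$-th powers, with factor 256 for $p=2$. Funk et al. (2026) still use 7.081 and 256 for general metrics. Hotegni et al. (2023) considered ranges of quotas, Deng & Zhang (2020) ordered objectives, and Deng (2021) discounted distances. All of these algorithms solve linear programs.

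The table compares our results with the best published bounds that we know of, omitting additive $\epsilon$ terms. Our bounds hold for every matroid.

| Objective | Published factor | This paper |
|---|---|---|
| Priority center with outliers | 9, with or without a matroid (Bajpai et al., 2021) | 4.24 |
| Ordered median | 5, without quotas (Chakrabarty & Swamy, 2019) | 4.24 |
| Median with individual radii, as (cost, radius) | (12, 21) or (8, 36), also allowing opening costs (Bajpai & Chekuri, 2022) | (4.24, 4.24) |
| Matroid median | 7.081 | 4.24 |
| Matroid means | 256 | 17.95 |
| Matroid center with outliers, combinatorially | 5 (Anegg et al., 2023) | 3 |

In the last row, the factor 3 was already known through linear programming (Harris et al., 2019; Chakrabarty & Negahbani, 2018).

Several of our ingredients come from earlier work.

- The voting process is an ascending auction, like those for matching (Demange et al., 1986; Bertsekas, 1988).
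- Votes play the role of the dual contributions of Jain & Vazirani (2001), who also require that no client pay for two open centers. Ahmadian et al. (2017) maintain such duals while gradually raising prices, for a cardinality constraint.
- Handling the smallest radius first goes back to Plesník (1987).
- Section 6 uses disjoint balls to keep the matching cheap, as Jones et al. (2020) do, and a shifted geometric grid of radii, as Krishnaswamy et al. (2018) do.

The new step is to choose voters so that no client ever pays for two centers, although no vote is ever withdrawn.

## 4. The Voting Process

In this section each client has a non-decreasing cost function $g_v$ with values in $\{0,1,2,\dots\}\cup\{\infty\}$. Let $G^*<\infty$ be the optimum for these costs, and put
$$P=G^*+N.$$

Each client goes through numbered rounds. Its *ballot* in round $t$ is
$$B_v(t)=\{s\in S: g_v(d(v,s))<t\}.$$
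We fix radii $\rho_v(t)$, non-decreasing in $t$, such that
$$B_v(t)=B(v,\rho_v(t))\quad\text{and}\quad g_v(\rho_v(t))<t.$$
Unless stated otherwise, $\rho_v(t)$ is the largest distance from $v$ to a candidate on the ballot.

Client $v$ starts in round $t_v=g_v(d(v,S))+1$, the first with a nonempty ballot. Its *current radius* is $\rho_v=\rho_v(t_v)$.

Let $\ell_v(s)$ count the votes that $v$ has cast for $s$ over all rounds, and let $\ell(s)=\sum_v\ell_v(s)$. Both extend to sets by summation. The process keeps an independent set $F$ of tentative centers, initially empty.

> **Algorithm 1: One move by client $v$**
>
> 1. If $v$ has voted for every candidate of $B_v(t_v)$ in its current round, increase $t_v$ by one and end the move. This move is an *advance*.
> 2. Otherwise, $v$ casts a vote for a candidate $s\in B_v(t_v)$ that it has not voted for in this round.
> 3. If $F+s$ is independent, add $s$ to $F$.
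> 4. Otherwise, consider the unique circuit in $F+s$. If it contains an element with fewer votes than $s$, remove a least-voted element of the circuit from $F$ and add $s$.

For disjoint groups, $s$ takes a free seat of its group if there is one. Otherwise it displaces the group's weakest center if it now has more votes.

Call a client *attached* if it has ever voted for a current member of $F$. A move by $v$ is *safe* if, just before the move,

- $v$ is unattached, and
- if the move is a vote for $s$, every earlier voter for $s$ is unattached.

Every member of $F$ has a voter, so a safe vote always goes to a candidate outside $F$. Our algorithms make only safe moves.

**Lemma 4.1.** *After any sequence of safe moves, $\ell(F)\ge\ell(I)$ for every independent set $I$.*

*Proof.* For each integer $j\ge1$, let $L_j=\{s:\ell(s)\ge j\}$. We show that $F\cap L_j$ always spans $L_j$. This suffices, because $\ell(I)=\sum_j|I\cap L_j|$.

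A vote for $s$ changes only one of the sets $L_j$, by adding $s$ to it. If $s$ is added in step 3, the claim is preserved. If $F$ is unchanged, every other element of the circuit has at least $\ell(s)$ votes, so these elements span $s$ at every relevant level.

Suppose that $s$ replaces $f$. For $j\le\ell(f)$, the whole circuit lies in $L_j$, so the span of $F\cap L_j$ does not change. For $j>\ell(f)$, the set $F\cap L_j$ loses nothing, and it gains $s$ whenever $s\in L_j$. □

Define
$$\delta_v=\min\{d(v,F),\rho_v\}.$$
The next lemma says that the cost at these truncated distances is always nearly optimal. It also bounds the length of the process.

**Lemma 4.2.** *After any sequence of safe moves:*

1. *Each client has voted for at most one member of $F$.*
2. $\sum_v g_v(\delta_v)\le P$.
3. *Every $\ell(s)$ and every $t_v$ is at most $P$, and at most $2nP$ moves have been made.*

*Proof.* A candidate enters $F$ only through a safe vote. None of its voters has then voted for another member of $F$. Any later vote by one of these clients requires that client to be unattached. This proves part 1.

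For part 2, we first show that
$$0\le g_v(\delta_v)\le t_v-\ell_v(F).\tag{1}$$
If $v$ is unattached, then $g_v(\delta_v)\le g_v(\rho_v)<t_v$. Otherwise, let $f$ be the one member of $F$ that it has voted for. This candidate first appears on its ballot in round $g_v(d(v,f))+1$, and receives at most one vote from $v$ per round. Thus $\ell_v(F)\le t_v-g_v(d(v,f))$, which gives (1).

Let $O$ be optimal. The member of $O$ nearest to $v$ received a vote from $v$ in each round from $g_v(d(v,O))+1$ through $t_v-1$. Hence
$$\ell_v(O)\ge t_v-1-g_v(d(v,O)).$$
Summing over clients and applying Lemma 4.1,
$$\sum_v\bigl(t_v-\ell_v(F)\bigr)\le\sum_v t_v-\ell(O)\le G^*+N=P.\tag{2}$$
Together with (1), this proves part 2.

By (1) and (2), the round numbers of the unattached clients sum to at most $P$. Just before a safe vote for $s$, its new voter and all its earlier voters are unattached. Each such client $v$ accounts for at most $t_v$ votes for $s$, counting the new vote. So $\ell(s)\le P$ after the vote.

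A client is unattached initially and just after each of its advances, so $t_v\le P$. Finally, there are at most $nP$ votes, and each advance follows a completed nonempty ballot. □

It remains to schedule safe moves until every client has a center within a constant multiple of its current radius.

## 5. The $(2+\sqrt5)$-Approximation Algorithm for Arbitrary Costs

Let $\kappa=2+\sqrt5$. This number satisfies
$$1+2\,\frac{\kappa+1}{\kappa-1}=\kappa.\tag{3}$$
Call a client $v$ *satisfied* if $d(v,F)\le\kappa\rho_v$. A satisfied client may become unsatisfied when a center is displaced.

> **Algorithm 2: Smallest radius first**
>
> **Input:** candidates, clients, a matroid, and integer costs $g_v$
>
> **Output:** a fair set $C$
>
> 1. While some client is unsatisfied, let an unsatisfied client of smallest current radius make one move.
> 2. Extend $F$ arbitrarily to a fair set $C$ and return it.

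### 5.1. Choosing the Voter: Approximation Analysis

The danger is that a client with a small radius votes for a candidate already supported by an attached client with a much larger radius. We show that the radii of two such clients cannot differ by much.

For a client $u$ that has voted, let $\sigma_u$ be its radius at its most recent vote. All of its votes lie in $B(u,\sigma_u)$.

**Lemma 5.1.** *At all times, for every client $u$ that has voted and every client $v$,*
$$\kappa\sigma_u\le\kappa\rho_v+d(u,v).$$

*Proof.* Radii never decrease, so it suffices to consider the moment just before the most recent vote of $u$. If $v$ was unsatisfied, the selection rule gives $\sigma_u\le\rho_v$. If $v$ was satisfied, then, because $u$ was not,
$$\kappa\sigma_u<d(u,F)\le d(u,v)+d(v,F)\le d(u,v)+\kappa\rho_v.\qquad\square$$

**Lemma 5.2.** *Every move of Algorithm 2 is safe.*

*Proof.* The moving client $v$ is unsatisfied, and all its votes lie within distance $\rho_v$. So it is unattached.

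Suppose it is about to vote for $s$, and some client $u$ has voted both for $s$ and for a member $f$ of $F$. Then $d(u,v)\le\sigma_u+\rho_v$, so Lemma 5.1 gives
$$\sigma_u\le\frac{\kappa+1}{\kappa-1}\,\rho_v.$$
By the triangle inequality and (3),
$$d(v,f)\le d(v,s)+d(s,u)+d(u,f)\le\rho_v+2\sigma_u\le\kappa\rho_v.$$
This contradicts the fact that $v$ is unsatisfied. □

By Lemma 4.2, Algorithm 2 stops within $2nP$ moves. All clients are then satisfied, so
$$d(v,C)\le\kappa\delta_v\ \text{ for all }v,\qquad \sum_v g_v(\delta_v)\le G^*+N.\tag{4}$$

### 5.2. Scaling the Costs: Runtime Analysis

The number of moves depends on $G^*$. Scaling makes $G^*$ polynomial while keeping the additive error $N$ small.

**Theorem 5.3.** *Consider any matroid and any non-decreasing costs $h_v$ with finite optimum. For every $\epsilon\in(0,1]$, a deterministic algorithm finds a fair set $C$ with*
$$\sum_v h_v\bigl(d(v,C)/\kappa\bigr)\le(1+\epsilon)\,\mathrm{OPT},\qquad\kappa=2+\sqrt5,$$
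*in time polynomial in the input size and $1/\epsilon$.*

*Proof.* We guess the largest cost $U$ paid by a client in an optimal solution, by trying every finite value $h_v(d(v,s))$.

For $U>0$, set $\eta=\epsilon U/(2N)$ and $g_v=\lfloor h_v/\eta\rfloor$. For $U=0$, let $g_v$ be 0 where $h_v$ is 0 and infinite elsewhere. Skip a guess if some $g_v(d(v,S))$ is infinite.

Run Algorithm 2 for each guess, abandoning it after $2n(2N^2/\epsilon+N)$ moves. Among the completed runs, return the one minimizing $\sum_v h_v(\delta_v)$. Each $\delta_v$ is a distance from $v$ to a candidate, so this sum can be read from the input. For every completed run, it bounds $\sum_v h_v(d(v,C)/\kappa)$ from above.

For the correct guess, $U\le\mathrm{OPT}\le NU$. Hence $G^*\le2N^2/\epsilon$, and that run completes. If $U=0$, then (4) makes every $g_v(\delta_v)$ finite, so every $h_v(\delta_v)$ is 0. If $U>0$, then (4) gives
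$$\sum_v h_v(\delta_v)\le\eta(G^*+2N)\le\mathrm{OPT}+\epsilon U\le(1+\epsilon)\,\mathrm{OPT}.\qquad\square$$

## 6. The Near-Linear Time Algorithm for Disjoint Groups

Algorithm 2 must work out who is satisfied after every change to $F$. To avoid this work, we appoint *leaders* with disjoint balls, and let the other clients rely on them. A displacement then concerns only one leader.

Set $\tau=\sqrt2$ and $\gamma=3+2\sqrt2$. These constants satisfy
$$\frac{\gamma+1}{\gamma-1}=\tau,\qquad\frac{\gamma+3}{\gamma-1}<\tau^2,\qquad3+2\tau=\gamma.\tag{5}$$
Assume that all radii $\rho_v(t)$ lie on a common grid $\{\tau^{\theta+i}:i\in\mathbb Z\}$. Section 6.2 arranges this.

The *ball of a leader* $a$ is $B(a,\rho_a)$. A leader is *waiting* if its ball contains no member of $F$. A client $v$ is *covered* if some leader $a$ satisfies
$$d(v,a)+\rho_a\le\gamma\rho_v.$$
In particular, every leader covers itself.

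> **Algorithm 3: Voting by leaders**
>
> Start with no leaders. Repeat the first applicable step.
>
> 1. If a leader is waiting, let it make one move. If its radius increases, it resigns.
> 2. If a client is uncovered, appoint an uncovered client of smallest current radius as a leader.
> 3. Extend $F$ to a fair set $C$ and return it.

### 6.1. Keeping the Leaders Apart: Approximation Analysis

For a client $u$ that has been a leader, now let $\sigma_u$ be its radius at its most recent appointment. All its votes lie in $B(u,\sigma_u)$. A current leader $a$ has $\sigma_a=\rho_a$.

**Lemma 6.1.** *Each ball $B(u,\sigma_u)$ meets the ball of at most one current leader.*

*Proof.* We first show that, for every client $v$,
$$\sigma_u\le\rho_v\quad\text{or}\quad\gamma\sigma_u<\gamma\rho_v+d(u,v).\tag{6}$$
It suffices to check this just before the most recent appointment of $u$. If $v$ was uncovered, the first alternative holds. Otherwise some leader $a$ covered $v$ but not $u$, so
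$$\gamma\sigma_u<d(u,a)+\rho_a\le d(u,v)+\gamma\rho_v.$$

Only an appointment can violate the lemma. Suppose that $v$ is appointed, and that some $B(u,\sigma_u)$ meets both $B(v,\rho_v)$ and the ball of an existing leader $a$. We allow $u=v$, with $\sigma_v=\rho_v$.

We have $d(u,v)\le\sigma_u+\rho_v$. By (5) and (6), $\sigma_u<\tau\rho_v$. Both radii are on the grid, so $\sigma_u\le\rho_v$. It follows that
$$d(v,a)\le\rho_v+2\sigma_u+\rho_a\le3\rho_v+\rho_a.$$
Applying (6) to $a$ and $v$ gives
$$\rho_a<\frac{\gamma+3}{\gamma-1}\rho_v<\tau^2\rho_v,$$
so $\rho_a\le\tau\rho_v$. Therefore
$$d(v,a)+\rho_a\le(3+2\tau)\rho_v=\gamma\rho_v.$$
Thus $a$ already covered $v$, a contradiction. □

In particular, the balls of current leaders are disjoint.

**Lemma 6.2.** *Every move of Algorithm 3 is safe. The algorithm terminates, and its output satisfies (4) with $\gamma$ in place of $\kappa$.*

*Proof.* A center enters $F$ through the vote of a leader, and that leader cannot resign while the center remains in $F$. So every member of $F$ lies in a leader's ball.

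A waiting leader $v$ is unattached. Suppose it is about to vote for $s$, and $u$ has voted for $s$. Then $B(u,\sigma_u)$ meets the ball of $v$, so by Lemma 6.1 it meets no other leader's ball. The ball of $v$ contains no member of $F$. Hence $u$ is unattached, and the move is safe.

Lemma 4.2 bounds the number of moves, and a client must move between any two of its appointments. So the algorithm terminates. At the end, every client is covered by a leader whose ball contains a center, which gives $d(v,F)\le\gamma\rho_v$. Lemma 4.2 gives the cost bound. □

### 6.2. Counting the Work: Runtime Analysis

Let $X=S$ and $\mathrm{cost}_p(C)=\sum_{v\in S}d(v,C)^p$. We use the following coreset theorem (Chen, 2009, for $p=1,2$; Feldman & Langberg, 2011).

> For fixed $p\ge1$ and $\epsilon>0$, one can compute in $\tilde O(nk)$ time a subset of $\tilde O(k)$ points of $S$ with positive weights $w_v$. With probability at least $1-1/n$, the sum $\sum_v w_v\,d(v,C)^p$ lies within $(1\pm\epsilon)\,\mathrm{cost}_p(C)$ for every $k$-element set $C\subseteq S$.

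Define
$$c_p=\gamma^p\,\frac{\tau^p-1}{p\ln\tau}.$$
Then $c_1<6.97$ and $c_2<49.1$. For every $p$, we have $c_p^{1/p}\le\gamma\tau<8.25$.

**Theorem 6.3.** *Fix $p\ge1$ and $\epsilon>0$. For any number of disjoint groups and any quotas, there are randomized algorithms that return a fair set $C$ and, with probability at least $1-1/n$, achieve*

1. *$\mathrm{cost}_p(C)\le(c_p+\epsilon)\,\mathrm{OPT}$ in time $\tilde O(nk)$;*
2. *$\mathrm{cost}_p(C)\le(\kappa^p+\epsilon)\,\mathrm{OPT}$ in time $\tilde O(nk+k^3)$.*

*Proof.* Assume $\epsilon\le1/2$. We prove the bounds with $O_p(\epsilon)$ in place of $\epsilon$.

*Preparation.* Run the $O(nk)$-time 3-approximation of Jones et al. (2020), and let $R$ be the radius of its solution. If $R=0$, return that solution. Otherwise,
$$(R/3)^p\le\mathrm{OPT}\le nR^p.$$
We can therefore try $O(\log n)$ values of $U$, one of which satisfies $U\le\mathrm{OPT}\le2U$.

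Take the $N=\tilde O(k)$ coreset points as clients, and keep all $n$ candidates. Sort the candidates by distance from each client. Put $\eta=\epsilon U/N$.

Let $q=\lceil1/\epsilon\rceil$, and try each shift $\theta\in\{0,1/q,\dots,(q-1)/q\}$. Write $\hat x$ for $x$ rounded up to the grid, with $\hat0=0$. Set
$$g_v(x)=\lfloor w_v\hat x^p/\eta\rfloor,$$
and let $\rho_v(t)$ be the largest grid value $r$ with $w_vr^p<\eta t$. These radii meet the requirements of Section 4.

For the correct $U$, we have $G^*\le\tau^p(1+\epsilon)\mathrm{OPT}/\eta\le4\tau^pN/\epsilon$. We run Algorithm 3, abandoning the run if a vote count or round number exceeds
$$\bar P=(4\tau^p/\epsilon+1)N=O(N).$$
By Lemma 4.2, no run with the correct $U$ is abandoned. We return the fair set of least true cost among those found, including the initial one.

*Approximation.* Fix $x>0$. As $\theta$ varies, $\log_\tau(\hat x/x)$ takes one value in each interval $[i/q,(i+1)/q)$ for $0\le i<q$. The average of $\hat x^p$ over the shifts is therefore at most
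$$x^p\,\tau^{p/q}\int_0^1\tau^{py}\,dy=x^p\,\tau^{p/q}\,\frac{\tau^p-1}{p\ln\tau}.$$
Apply this to the distances of an optimal solution. For some shift,
$$\gamma^p\eta G^*\le(c_p+O_p(\epsilon))\,\mathrm{OPT}.$$
For this shift and the correct $U$, Lemma 6.2 gives
$$\sum_v w_vd(v,C)^p\le\gamma^p\eta(G^*+2N)\le(c_p+O_p(\epsilon))\,\mathrm{OPT}.$$
The coreset guarantee transfers this bound to $\mathrm{cost}_p(C)$.

*Time per run.* There are $O(n\bar P)$ moves. Each ballot is a prefix of a sorted list, so a pointer locates the next vote. Each group keeps its tentative centers in a heap ordered by votes. Each center records the leader that brought it into $F$, and that leader joins a queue of waiting leaders when the center is displaced. A move thus takes $O(\log n)$ time.

Between rounds 1 and $\bar P$, a client has only $O(\log\bar P)$ distinct radii. It is appointed at most once at each radius. Hence there are $O(N\log\bar P)$ appointments and resignations.

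For each client, we maintain the number of leaders covering it. After an appointment or resignation, updating these counts and finding the next uncovered client takes $O(N)$ time. The total is $\tilde O(nN+N^2)=\tilde O(nk)$, which proves part 1.

*Part 2.* Use the same preparation, but run Algorithm 2 with $g_v(x)=\lfloor w_vx^p/\eta\rfloor$ and the default radii. Equation (4) gives the ratio.

Each change to $F$ increases $\ell(F)$, so there are at most $k\bar P$ changes. There are at most $N\bar P$ advances. After each of these events, we update the number of centers within distance $\kappa\rho_v$ of each client $v$ and select the next mover. This takes $O(N+k)$ time per event. Other moves change neither the radii nor the set of satisfied clients. The total is $\tilde O(nk+k^3)$. □

## 7. Applications

The results of this section are deterministic, run in polynomial time for fixed $\epsilon$, and hold for every matroid. The median and means rows of the table follow directly from Theorem 5.3, since $\kappa^2<17.95$.

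### 7.1. Priorities and Outliers

Each client has a radius $r_v>0$. The goal is to minimize $\alpha$ such that some fair set $C$ has $d(v,C)\le\alpha r_v$ for all but $z$ clients.

**Corollary 7.1.** *This problem has a $\kappa$-approximation with at most $z$ outliers. If all $r_v$ are equal, it has a combinatorial 3-approximation.*

*Proof.* Try every value $\alpha=d(v,s)/r_v$. Apply Theorem 5.3 with $h_v(x)=\mathbf 1[x>\alpha r_v]$ and $\epsilon=1/(N+1)$. At the optimal $\alpha$, the number of clients with $d(v,C)>\kappa\alpha r_v$ is at most $(1+\epsilon)z<z+1$.

For equal radii, write $r=\alpha r_v$ and use $g_v(x)=(N+1)\mathbf 1[x>r]$. Take $\rho_v(t)=r$ for $t\le N+1$, and $\rho_v(t)=\infty$ afterwards. Run Algorithm 2 with 3 in place of $\kappa$, treating clients of infinite radius as satisfied.

Every vote is cast within distance $r$, so the final chain of inequalities in Lemma 5.2 gives $d(v,f)\le3r$. All moves are therefore safe. At the optimal $r$, Lemma 4.2 gives
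$$(N+1)\,|\{v:\delta_v>r\}|\le(N+1)z+N.$$
Thus all but at most $z$ clients have $\delta_v\le r$, and these clients lie within $3r$ of $C$. □

### 7.2. Individual Radii

**Corollary 7.2.** *Fix $p\ge1$, and suppose that some fair set serves every client $v$ within $r_v$. Let $\mathrm{OPT}$ be the least value of $\sum_v d(v,O)^p$ among such sets. We can find a fair set that serves every $v$ within $\kappa r_v$ and has cost at most $(1+\epsilon)\kappa^p\,\mathrm{OPT}$.*

*Proof.* Apply Theorem 5.3 with $h_v(x)=x^p$ for $x\le r_v$, and $h_v(x)=\infty$ otherwise. □

### 7.3. Ordered Objectives

Ordered median minimizes $\sum_j\lambda_jx_{(j)}$. Here $x_{(1)}\ge\dots\ge x_{(N)}$ are the clients' distances, and $\lambda_1\ge\dots\ge\lambda_N\ge0$ are given weights. It includes both $k$-centers and $k$-median.

**Corollary 7.3.** *Ordered median has a $(\kappa+\epsilon)$-approximation.*

*Proof.* We use the threshold-guessing method of Chakrabarty & Swamy (2019), assuming $\epsilon\le1$. For real $j\in[1,N]$, define
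$$T_j(x)=\min_{b\ge0}\Bigl(jb+\sum_v(x_v-b)_+\Bigr).$$
For integer $j$, this is the sum of the $j$ largest entries. The objective is a nonnegative combination of these functions.

Rounding each $j$ down to a power of $1+\epsilon$ changes $T_j$ by a factor of at most $1+\epsilon$. We may therefore work with an objective $\sum_j\mu_jT_j$ that has $O(\epsilon^{-1}\log N)$ terms.

Let $x^*$ be an optimal distance vector, and guess its largest entry $D$. The minimum defining $T_j(x^*)$ is attained at $b_j=x^*_{(\lceil j\rceil)}$. If $D=0$, all these thresholds are 0. Otherwise, round them up to the set
$$\{D(1+\epsilon)^{-i}:i=0,1,2,\dots\}\cap[\epsilon D/N,D].$$
This increases the expression for $T_j(x^*)$ by at most $\epsilon jb_j+2\epsilon D\le3\epsilon T_j(x^*)$.

The rounded thresholds form a non-increasing sequence. There are only $(N/\epsilon)^{O(1/\epsilon)}$ such sequences, so we try them all. For each, apply Theorem 5.3 with
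$$h_v(x)=\sum_j\mu_j(x-b_j)_+.$$
For the correct sequence, the returned distance vector $x$ satisfies
$$\sum_j\mu_jT_j(x/\kappa)\le\sum_j\mu_jjb_j+\sum_vh_v(x_v/\kappa)\le(1+\epsilon)(1+3\epsilon)\sum_j\mu_jT_j(x^*).$$
Each $T_j$ is homogeneous. Returning the best solution and rescaling $\epsilon$ completes the proof. □

## 8. Conclusion

One voting process meets exact quotas for any sum of non-decreasing costs, losing a factor of $2+\sqrt5$ in distance and $1+\epsilon$ in cost. For disjoint groups, a second schedule approximates fair $k$-median and $k$-means within constants. Its running time matches that of fair $k$-centers up to logarithmic factors.

Two questions remain open. The first is whether the factor $2+\sqrt5$ for arbitrary costs can be reduced to the lower bound of 3. The second is whether the better ratio in Theorem 6.3 can be obtained without the additive $k^3$ term. We have not evaluated the algorithms experimentally.

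## References

Ahmadian, S., Norouzi-Fard, A., Svensson, O., and Ward, J. Better guarantees for k-means and Euclidean k-median by primal-dual algorithms. In *FOCS*, 2017.

Anegg, G., Vargas Koch, L., and Zenklusen, R. A simple combinatorial algorithm for robust matroid center. In *SOSA*, 2023.

Bajpai, T. and Chekuri, C. Bicriteria approximation algorithms for priority matroid median. arXiv:2210.01888, 2022.

Bajpai, T., Chakrabarty, D., Chekuri, C., and Negahbani, M. Revisiting priority k-center: Fairness and outliers. In *ICALP*, 2021.

Bertsekas, D. P. The auction algorithm: A distributed relaxation method for the assignment problem. *Annals of Operations Research*, 14, 1988.

Chakrabarty, D. and Negahbani, M. Generalized center problems with outliers. In *ICALP*, 2018.

Chakrabarty, D. and Swamy, C. Approximation algorithms for minimum norm and ordered optimization problems. In *STOC*, 2019.

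Chen, K. On coresets for k-median and k-means clustering in metric and Euclidean spaces and their applications. *SIAM Journal on Computing*, 39(3), 2009.

Chuzhoy, J., Guha, S., Halperin, E., Khanna, S., Kortsarz, G., Krauthgamer, R., and Naor, J. Asymmetric k-center is log\* n-hard to approximate. *Journal of the ACM*, 52(4), 2005.

Demange, G., Gale, D., and Sotomayor, M. Multi-item auctions. *Journal of Political Economy*, 94(4), 1986.

Deng, S. On clustering with discounts. arXiv:2111.09505, 2021.

Deng, S. and Zhang, Q. Ordered k-median with outliers and fault-tolerance. arXiv:2011.04289, 2020.

El Halabi, M., Mitrović, S., Norouzi-Fard, A., Tardos, J., and Tarnawski, J. Fairness in streaming submodular maximization: Algorithms and hardness. In *NeurIPS*, 2020.

Feldman, D. and Langberg, M. A unified framework for approximating and clustering data. In *STOC*, 2011.

Funk, N., Hennes, A., Hillebrand, J., and Sturm, S. Constant-factor approximations for doubly constrained fair k-center, k-median and k-means. arXiv:2604.16061, 2026.

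Harris, D. G., Pensyl, T., Srinivasan, A., and Trinh, K. A lottery model for center-type problems with outliers. *ACM Transactions on Algorithms*, 15(3), 2019.

Hotegni, S. S., Mahabadi, S., and Vakilian, A. Approximation algorithms for fair range clustering. In *ICML*, 2023.

Jain, K. and Vazirani, V. V. Approximation algorithms for metric facility location and k-median problems using the primal-dual schema and Lagrangian relaxation. *Journal of the ACM*, 48(2), 2001.

Jones, M., Nguyễn, H. L., and Nguyen, T. Fair k-centers via maximum matching. In *ICML*, 2020.

Kleindessner, M., Awasthi, P., and Morgenstern, J. Fair k-center clustering for data summarization. In *ICML*, 2019.

Krishnaswamy, R., Kumar, A., Nagarajan, V., Sabharwal, Y., and Saha, B. The matroid median problem. In *SODA*, 2011.

Krishnaswamy, R., Li, S., and Sandeep, S. Constant approximation for k-median and k-means with outliers via iterative rounding. In *STOC*, 2018.

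Mettu, R. R. and Plaxton, C. G. Optimal time bounds for approximate clustering. *Machine Learning*, 56, 2004.

Plesník, J. A heuristic for the p-center problem in graphs. *Discrete Applied Mathematics*, 17(3), 1987.

Swamy, C. Improved approximation algorithms for matroid and knapsack median problems and applications. *ACM Transactions on Algorithms*, 12(4), 2016.

Thejaswi, S. On the hardness of approximation of the fair k-center problem. arXiv:2602.16688, 2026.

Vakilian, A. and Yalçıner, M. Improved approximation algorithms for individually fair clustering. In *AISTATS*, 2022.
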